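\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\thz}{{\theta_0}}

\begin{document}
\title{Topology of Stable Invariant Sets from One Sample\\ in Quasiperiodically Forced Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much of an invariant set of a quasiperiodically forced system is determined by its slice at one forcing phase.
Susuki and Mezi\'c stated that a closed invariant set with one bounded slice is bounded and is homeomorphic to the product of that slice with the torus of phases.
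We show that this is false for two or more frequencies, and that the product structure fails even for attractors in the plane.
We then prove a replacement for smooth flows on oriented manifolds, assuming neither hyperbolicity nor a Diophantine condition.
Call an open invariant set \emph{confining} if forward orbits of its compact subsets are relatively compact in it.
All slices of a confining set have the same homology.
Such a set is a smooth fibre bundle over the torus if one slice is diffeomorphic to the interior of a compact manifold, if the state space is planar, or if the set is the basin of a compact asymptotically stable set.
Parallel results hold for the \v{C}ech cohomology and shape of the slices of compact Lyapunov stable sets.
One bounded slice does imply boundedness for the closure of a confining set and, when the flow preserves volume, for the closure of any open invariant set.
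The results are applied to a swing model of a power grid.
\end{abstract}

\section{Introduction}

Level sets of time-averages are invariant, and plotting them is an established way of seeing invariant sets in a high-dimensional state space \cite{MW}.
Susuki and Mezi\'c \cite{SM} carried this technique over to systems on a space $M$ that are forced with $N$ rationally independent frequencies, and used it to study the swing instability of power grids \cite{SMH}.
The invariant sets then lie in $M\times\T^N$, whereas a plot shows a single slice, or sample, at a phase $\thz$.
To interpret the plot one needs to know what this slice says about the others.

The answer proposed in \cite[Theorem~11 and Corollary~12]{SM} is that a closed invariant set $I$ with a bounded slice $A_\thz$ is homeomorphic to $A_\thz\times\T^N$, and hence bounded.
For $N\geq2$ both assertions are false; see Section~\ref{sec:examples}.
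The argument for \cite[Lemma~10]{SM} deduces closeness of states from closeness of phases by continuity in time, but nearby phases may be reached at times far apart.
Discontinuous dependence of slices on the phase is also familiar from the pinched sets of forced maps \cite{Stark,JS}.

The positive results known to us are of three kinds.
First, separation or stability of individual solutions \cite{SS}, or negative Lyapunov exponents \cite{StSt}, can force a compact invariant set to be a finite covering of the base.
Second, for one-dimensional fibres there is a structure theory of invariant strips, tubes and minimal sets \cite{Stark,JS,KST}.
Third, the topology of attractors and basins is classical in the autonomous case \cite{Wilson,GS}.
Closest to our work in this direction, Barge and S\'anchez-Gabites \cite[Section~3]{BS} recently showed that, for a family of embeddings with a common trapping region, the topological type of the suitably completed basin does not depend on the parameter.
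There the parameter does not move, and attraction is assumed.

Our aim is a one-sample theorem that holds in every dimension and covers conservative as well as dissipative systems.
We work with open invariant sets that are \emph{confining}: forward orbits of compact subsets stay in compact subsets.
The main result, Theorem~\ref{thm:main}, says that if one slice $W_\thz$ of a confining set $W$ is diffeomorphic to the interior of a compact manifold, then $W$ is a smooth fibre bundle over $\T^N$ with fibre $W_\thz$.
If the slice is an open ball and $M$ is parallelizable, then $W$ is diffeomorphic to $W_\thz\times\T^N$, which is the conclusion sought in \cite{SM}.
For the bundle structure, no condition on the slice is needed when $M$ is planar or when $W$ is a basin of attraction (Theorem~\ref{thm:basin}).
For every confining set, the homology of the slices is constant (Theorem~\ref{thm:homology}).
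Theorem~\ref{thm:closed} treats compact stable sets, and Theorem~\ref{thm:bounded} restores the boundedness assertion for closures of confining sets and for closures of open invariant sets of measure-preserving flows.

Several tools are borrowed.
Combining semicontinuity with minimality of the forcing is standard; see \cite{Stark,JS}.
Making a connection complete by means of thick shells follows del Hoyo \cite{dH}.
Assembling local compressions along a finitely coloured cover is modelled on the bundle theorem of Kirby and Siebenmann \cite[Essay~II]{KS}.
Their criterion and those of Meigniez \cite{Me} impose conditions on all fibres.
Here the dynamics supplies the required information from a single fibre.

Section~\ref{sec:setup} fixes the setting.
Section~\ref{sec:comp} studies components and homology of slices, and Section~\ref{sec:basin} deals with basins.
The one-sample theorems are in Section~\ref{sec:sample}.
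Section~\ref{sec:examples} gives the counterexamples and the application to power grids, and Section~\ref{sec:concl} concludes.
Two proofs are deferred to the appendices.

\section{Set-Up and Definitions}
\label{sec:setup}

\subsection{Forced Systems and Their Slices}

Let $M$ be an oriented smooth $d$-manifold without boundary, $\T=\R/2\pi\Z$, and $X=M\times\T^N$.
We consider
\begin{equation}
\frac{dm}{dt}=G(m,\theta),\qquad \frac{d\theta}{dt}=\Omega,
\label{eq:sys}
\end{equation}
where $G$ is $C^\infty$ and the entries of $\Omega\in\R^N$ are rationally independent.
As in \cite{SM}, solutions are assumed to exist for all $t\in\R$, so that they define a flow $S^t$ on $X$.

We write $p$ for the projection to the phase, and measure distances between phases in the maximum norm.
For $Z\subset X$, the \emph{slice} at $\theta$ is $Z_\theta=\{m:(m,\theta)\in Z\}$, and $\tilde Z$ is the preimage of $Z$ in $M\times\R^N$.
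A phase and a chosen lift of it are denoted by the same letter.
\emph{Bounded} means relatively compact.
We often use the following fact without comment.
If $C\subset X$ is compact and $W\subset X$ is open, then the conditions $C_\theta\subset V$ and $P\subset W_\theta$, for $V$ open and $P$ compact in $M$, are open in $\theta$.

\begin{lemma}
\label{lem:min}
(a) For every nonempty open $B\subset\T^N$ there is $T>0$ such that every orbit segment of duration $T$ in $\T^N$ meets $B$.
(b) An upper semicontinuous function $u:\T^N\to[-\infty,\infty]$ that is nondecreasing along orbits is constant.
So is a lower semicontinuous invariant function.
\end{lemma}
\begin{proof}
All forward orbits are dense, and (a) follows by compactness.
For (b), given $\theta,\theta'$, choose $t_n\geq0$ with $\theta+t_n\Omega\to\theta'$.
Then $u(\theta')\geq\limsup u(\theta+t_n\Omega)\geq u(\theta)$.
The last assertion follows by changing the sign.
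\end{proof}

We call the flow \emph{measure-preserving} if it preserves $\rho(m,\theta)\,dm\,d\theta$, where $dm$ is a smooth volume and $\rho$ is continuous and positive.
The identity $\rho(S^tx)\det DS^t(x)=\rho(x)$ then holds everywhere.
Hence $S^t$ carries the slice measure $\mu_\theta=\rho(\cdot,\theta)\,dm$ to $\mu_{\theta+t\Omega}$ for every $\theta$.

\subsection{Confining and Stable Sets}

\begin{definition}
An open invariant set $W\subset X$ is \emph{confining} if every compact subset of $W$ lies in a compact, positively invariant subset of $W$.
The family of compact, positively invariant subsets of $W$ is denoted by $\K$.
\end{definition}

\begin{definition}
A compact invariant set $I$ is \emph{stable} if each neighbourhood of $I$ contains a positively invariant neighbourhood.
It is an \emph{attractor} if, in addition, its \emph{basin} $\{x:S^tx\to I\text{ as }t\to\infty\}$ is a neighbourhood of $I$.
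\end{definition}

Let $U$ be a positively invariant open neighbourhood of an attractor, contained in the basin.
The sets $S^{-t}(U)$ increase with $t$ and exhaust the basin.
Thus the basin is open, its compact subsets are attracted uniformly, and it is confining.

Confinement does not require attraction.
Suppose that a time-average $f^*$ is defined and continuous on an open invariant set $O$, and maps $O$ properly into an open interval.
Then the level sets of $f^*$ in $O$ are stable, and the preimages of open subintervals are confining.

\subsection{Fibred Sets}

\begin{definition}
An open set $W\subset X$ is \emph{fibred} if there is a phase-preserving diffeomorphism $W_\thz\times\R^N\to\tilde W$.
A manifold $F$ is \emph{tame} if it carries a smooth proper function $f:F\to\R$ that is bounded below and has no critical point in $\{f\geq0\}$.
\end{definition}

Since $\R^N$ is contractible, $W$ is fibred exactly when $p:W\to\T^N$ is a smooth locally trivial bundle.
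A manifold is tame exactly when it is diffeomorphic to the interior of a compact manifold with possibly empty boundary.
We use the following known facts.

\begin{theorem}[{\cite[Corollary~31]{Me}, \cite{Stewart}}]
\label{thm:known}
A surjective smooth submersion whose fibres are all diffeomorphic to $\R^d$ is a smooth locally trivial bundle.
Every smooth bundle with fibre $\R^d$ is isomorphic to a vector bundle.
\end{theorem}

\section{Components and Homology of Slices}
\label{sec:comp}

We begin by ruling out that components of slices appear, disappear or merge as the phase varies.

\begin{definition}
An open set $W\subset X$ is \emph{unbranched} if every component of $\tilde W$ has a nonempty connected slice at every phase.
\end{definition}

Because $p$ is an open map, an open subset of $M\times B$ with nonempty connected slices is connected whenever $B$ is connected.

\begin{lemma}
\label{lem:vol}
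Suppose that the flow is measure-preserving, and let $W$ be an open invariant set with $\mu_\thz(W_\thz)<\infty$.
Then $W$ is unbranched.
\end{lemma}
\begin{proof}
The function $\mu_\theta(W_\theta)$ is invariant, and it is lower semicontinuous by inner regularity.
By Lemma~\ref{lem:min} it is a finite constant.
Let $v_1\geq v_2\geq\cdots$ be the measures of the components of $W_\theta$, padded with zeros if necessary.
The sum $v_1+\dots+v_k$ is the supremum of $\mu_\theta(Q)$ over unions $Q$ of at most $k$ compact connected subsets of $W_\theta$.
It is therefore also invariant and lower semicontinuous, so no $v_j$ depends on $\theta$.

Fix $k$ with $v_k>v_{k+1}$.
Take $\eta>0$ smaller than $v_k/2$ and than all positive differences among $v_1,\dots,v_{k+1}$.
For $j\leq k$, choose a compact connected set $Q_j$ in the $j$th component of $W_\theta$ with $\mu_\theta(Q_j)>v_j-\eta$.
For $\theta'$ near $\theta$ we still have $Q_j\subset W_{\theta'}$ and $\mu_{\theta'}(Q_j)>v_j-\eta>\eta$.

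We claim that $Q_1,\dots,Q_k$ lie in distinct components of $W_{\theta'}$, of measures $v_1,\dots,v_k$.
Assume this for $Q_1,\dots,Q_{j-1}$.
For $i<j$, the component containing $Q_i$ has measure less than $\eta$ outside $Q_i$, so it cannot contain $Q_j$.
Thus $Q_j$ lies in a new component.
Its measure belongs to $(v_j-\eta,v_j]$ and hence equals $v_j$.

The $k$ largest components of the slices therefore form a $k$-sheeted covering of $\T^N$, whose sheets are locally labelled by the $Q_j$.
Each sheet corresponds to an open subset of $W$, because a path in a slice persists at nearby phases.
Over $\R^N$ the covering is trivial.
Letting $k$ vary, we partition $\tilde W$ into open sets with nonempty connected slices, and these are its components.
\end{proof}

For confining sets no invariant measure is needed, and the conclusion extends to all degrees.

\begin{theorem}
\label{thm:homology}
Let $W$ be confining.
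For every $\theta$, the inclusion $W_\theta\times\{\theta\}\subset\tilde W$ induces an isomorphism of integral singular homology.
In particular, $W$ is unbranched.
Moreover, each component of $\tilde W$ is invariant under translation by $2\pi q\Z^N$ for some integer $q\geq1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:homology}.
\end{proof}

\section{Basin of Attraction as a Fibre Bundle}
\label{sec:basin}

Let $e_1,\dots,e_N$ be the standard basis of $\R^N$.
A \emph{lift} of $e_i$ is a smooth vector field whose phase component is $e_i$.
Convex combinations of lifts are lifts, so lifts can be patched with partitions of unity.

\begin{lemma}
\label{lem:shell}
Let $W\subset X$ be open and $\epsilon>0$.
Suppose that, for every $i$ and every compact $C\subset W$, there is a lift of $e_i$ on $W$ whose trajectories starting in $C$ exist for all times $|s|\leq\epsilon$.
Then $W$ is fibred.
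\end{lemma}
\begin{proof}
Fix $i$.
Choose inductively compact sets $K_n\subset\inte K_{n+1}$ that exhaust $W$ and, for odd $n$, lifts $Y_n$ whose trajectories from $K_n$ stay in $\inte K_{n+1}$ for $|s|\leq\epsilon$.
The shells $K_{n+1}\setminus\inte K_n$, with $n$ odd, form a locally finite family of disjoint closed sets.
So there is a lift $Y$ that equals $Y_n$ on the $n$th shell for each odd $n$.

A $Y$-trajectory that starts in $K_n$ and leaves $K_{n+1}$, in either direction of time, contains a $Y_n$-trajectory from $K_n$ to $\partial K_{n+1}$.
That piece lasts longer than $\epsilon$.
Hence no trajectory leaves all compact sets in finite time, and $Y$ is complete.
Let $\varphi_i^s$ be its flow on $\tilde W$.
Then
\begin{equation}
\Phi(m,\thz+v)=\varphi_1^{v_1}\circ\cdots\circ\varphi_N^{v_N}(m,\thz)
\label{eq:triv}
\end{equation}
is the required diffeomorphism; its inverse is obtained by running the flows backward in the opposite order.
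\end{proof}

\begin{lemma}
\label{lem:compress}
Let $W\subset X$ be open and $Q\subset W$ compact.
Suppose that every compact $C\subset W$ is mapped into $Q$ by some diffeomorphism $g$ of $W$ that covers a translation of $\T^N$.
Then $W$ is fibred.
\end{lemma}
\begin{proof}
Choose $\epsilon>0$ such that $(m,\theta+se_i)\in W$ for all $(m,\theta)\in Q$, all $i$ and $|s|\leq\epsilon$.
Since $g$ covers a translation, $g^*(\partial/\partial\theta_i)$ is a lift of $e_i$.
Its trajectories from $C$ exist for $|s|\leq\epsilon$, so Lemma~\ref{lem:shell} applies.
\end{proof}

\begin{theorem}
\label{thm:basin}
The basin of every attractor of \eqref{eq:sys} is fibred.
In particular, its slices are all diffeomorphic.
\end{theorem}
\begin{proof}
In Lemma~\ref{lem:compress}, take for $Q$ a compact neighbourhood of the attractor inside the basin, and take $g=S^T$ with $T$ large.
\end{proof}

Nothing is assumed here about the dynamics on the attractor or about the boundary of the basin.

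\section{Characterization of Invariant Sets by One Sample}
\label{sec:sample}

A conservative flow does not provide the compression required in Lemma~\ref{lem:compress}.
We instead construct a compression near one slice and let the flow distribute it over the torus.

\begin{theorem}
\label{thm:main}
Let $W$ be confining and let $\thz$ be any phase.
Suppose that either
\begin{enumerate}
\item[(i)] every component of $W_\thz$ is tame, or
\item[(ii)] $M$ is diffeomorphic to an open subset of the sphere $\Sph^2$.
\end{enumerate}
Then $W$ is a smooth fibre bundle over $\T^N$ with fibre $W_\thz$.
If $W_\thz$ is diffeomorphic to $\R^d$ and $M$ is parallelizable, there is a phase-preserving diffeomorphism $W_\thz\times\T^N\to W$.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to connected slices.}
It is enough to trivialize each component $W'$ of $\tilde W$.
By Theorem~\ref{thm:homology}, $W'$ has nonempty connected slices and is invariant under some lattice $2\pi q\Z^N$.
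Its quotient by this lattice is a component of the preimage of $W$ in a finite covering of $X$, and so is confining.
Dividing the phases by $q$ gives a system of the form \eqref{eq:sys} again.
We may thus assume that all slices of $W$ are nonempty and connected.
Case (ii) is then proved in Appendix~\ref{app:planar}.
We continue with (i).

\emph{Step 2: compression near $\thz$.}
Let $f$ be a function on $W_\thz$ as in the definition of tameness, and put $P_a=\{f\leq a\}$.
For each $C\in\K$, fix numbers $a(C)\geq0$ and $\ell(C)\in(0,1)$ such that
\[
C_\theta\subset P_{a(C)}\quad\text{and}\quad P_{a(C)+1}\subset W_\theta
\qquad\text{whenever }|\theta-\thz|\leq\ell(C).
\]
Fix also a set $C^+\in\K$ containing both $C$ and $P_{a(C)+1}\times\{|\theta-\thz|\leq\ell(C)\}$.

Let $C,D\in\K$ and $0<2r\leq\min\{\ell(C),\ell(D)\}$.
We claim that there is a phase-preserving diffeomorphism $h$ of $W$ such that
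\begin{enumerate}
\item[(a)] $h(x)=x$ if $x\in C$ or $|p(x)-\thz|\geq3r/2$;
\item[(b)] $h(D)\subset D^+$;
\item[(c)] $h(x)\in C^+$ if $x\in D$ and $|p(x)-\thz|\leq5r/4$.
\end{enumerate}
Write $a=a(C)$ and $b=a(D)$.
Cutting off $-\nabla f/|\nabla f|^2$ gives a vector field $\xi$ on $M$ with compact support in $\{a<f<b+1\}$, such that $\xi f\leq0$ everywhere and $\xi f=-1$ on $\{a+1\leq f\leq b\}$.
We take $\xi=0$ if the last set is empty.
The flow $\xi^s$ fixes $P_a$ pointwise, and $\xi^b(P_b)\subset P_{a+1}$.
Let $\chi:\T^N\to[0,1]$ be smooth, equal to $1$ for $|\theta-\thz|\leq5r/4$ and to $0$ for $|\theta-\thz|\geq3r/2$.
Set
\[
h(m,\theta)=\bigl(\xi^{\,b\chi(\theta)}(m),\theta\bigr).
\]
Where $\chi(\theta)\neq0$ we have $C_\theta\subset P_a$, $D_\theta\subset P_b$ and $\operatorname{supp}\xi\subset P_{b+1}\subset W_\theta$.
Hence $h$ is a diffeomorphism of $W$ satisfying (a)--(c).

\emph{Step 3: compression over the whole torus.}
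Put $J=2^N$, $C_0=\emptyset$ and $C_j=C_{j-1}^+$ for $1\leq j\leq J$.
We verify the hypothesis of Lemma~\ref{lem:compress} with $Q=C_J$.
By confinement it suffices to compress an arbitrary $D_0\in\K$.
Put $D_j=D_{j-1}^+$.
Take $r=\pi/(2n)$ with the integer $n$ so large that Step~2 applies to all $J$ pairs $(C_{j-1},D_{j-1})$, and call the resulting maps $h_j$.

The grid of spacing $2r$ in $\T^N$ has $2n$ points in each direction.
Split it into classes $\Gamma_1,\dots,\Gamma_J$ according to the parities of the indices.
Every phase is within $r$ of a grid point, and distinct points of one class are at least $4r$ apart.
By Lemma~\ref{lem:min}(a) there are $T>0$ and, for each $c\in\Gamma_j$, a time
\[
t_c\in[(j-1)T,jT]\quad\text{with}\quad|c+t_c\Omega-\thz|<r/4 .
\]
The map $S^{-t_c}\circ h_j\circ S^{t_c}$ preserves phases and is the identity where $|\theta-c|\geq7r/4$.
For $c\in\Gamma_j$ these maps have disjoint supports.
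Let $g_j$ be their composition.

Define $\hat C_j=S^{-jT}(C_j)$ and $\hat D_j=S^{-jT}(D_j)$.
For $c\in\Gamma_j$, positive invariance gives
\[
S^{t_c}(\hat C_{j-1})\subset C_{j-1},\qquad
S^{-t_c}(C_j)\subset\hat C_j,\qquad
\hat C_{j-1}\subset\hat C_j,
\]
and the same inclusions hold with $D$ in place of $C$.
Properties (a)--(c) therefore yield
\begin{enumerate}
\item[(a$'$)] $g_j$ is the identity on $\hat C_{j-1}$;
\item[(b$'$)] $g_j(\hat D_{j-1})\subset\hat D_j$;
\item[(c$'$)] $g_j(x)\in\hat C_j$ if $x\in\hat D_{j-1}$ and $p(x)$ is within $r$ of $\Gamma_j$.
\end{enumerate}
Let $x\in D_0$, and choose $j$ such that $p(x)$ is within $r$ of $\Gamma_j$.
By (b$'$), the point $g_{j-1}\cdots g_1(x)$ lies in $\hat D_{j-1}$, and it has the same phase as $x$.
By (c$'$), $g_j$ moves it into $\hat C_j$.
By (a$'$), the later maps leave it there.
Consequently $S^{JT}\circ g_J\circ\cdots\circ g_1$ maps $D_0$ into $C_J$.
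This map covers a translation, and $C_J$ does not depend on $D_0$.
So $W$ is fibred.

\emph{Step 4: the product case.}
If the fibre is $\R^d$, then $W$ is isomorphic to a vector bundle by Theorem~\ref{thm:known}.
A vector bundle is isomorphic to its vertical tangent bundle along the zero section.
Here that is a pull-back of $TM$, which is trivial when $M$ is parallelizable.
\end{proof}

We now turn to closed invariant sets $I$ and, following \cite{SM}, write $A_\theta$ for their slices.
When studying the slices of a stable set, we may assume that $M$ is compact.
Indeed, take a compact smooth domain whose interior contains the projection of $I$ to $M$.
Cut $G$ off inside this domain, away from that projection, and extend it by zero to the double of the domain, or to $\Sph^d$ if $M$ is open in $\Sph^d$.
This affects neither stability nor attraction.

\begin{theorem}
\label{thm:closed}
Let $M$ be compact and $I$ stable.
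Then the integral \v{C}ech cohomology groups of $A_\theta$ do not depend on $\theta$.
Suppose in addition that (i) every component of $M\setminus A_\thz$ is tame, or (ii) $M=\Sph^2$, or (iii) $I$ is an attractor.
Then $X\setminus I$ is fibred, and every $A_\theta$ has the shape of $A_\thz$.
Moreover, for every closed cube $B\subset\R^N$ centred at $\thz$, the set $\tilde I\cap(M\times B)$ has a neighbourhood basis in $M\times B$ of the form $\Phi_V(V\times B)$.
Here $V$ runs over the open neighbourhoods of $A_\thz$, and $\Phi_V$ is a phase-preserving diffeomorphism of $M\times B$.
\end{theorem}

Condition (i) holds, for example, if the one slice $A_\thz$ is a smooth submanifold, with or without boundary.

\begin{proof}
Put $W=X\setminus I$.
Complements of positively invariant open neighbourhoods of $I$ are compact and negatively invariant.
Thus $W$ is confining for the time-reversed system.
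Duality in $M$, Theorem~\ref{thm:homology} and the five lemma give
\[
\check H^k(A_\theta)\cong H_{d-k}(M,W_\theta)\cong H_{d-k}(\tilde X,\tilde W),
\]
which is the first assertion.
In cases (i) and (ii), $W$ is fibred by Theorem~\ref{thm:main}.
In case (iii), let $U$ be an open neighbourhood of $I$ whose closure lies in the basin.
A compact $C\subset W$ is disjoint from $S^T(U)$ for large $T$.
So Lemma~\ref{lem:compress} applies with $Q=X\setminus U$ and $g=S^{-T}$.

Let $\Phi:W_\thz\times\R^N\to\tilde W$ be a trivialization that is the identity at $\thz$.
The compact sets $K_V=\Phi((M\setminus V)\times B)$ are cofinal among the compact subsets of $\tilde W$ over $B$.
Their complements $U_V$ in $M\times B$ thus form a neighbourhood basis of $\tilde I\cap(M\times B)$.
Choose lifts of the $e_i$ on $M\times\R^N$ that agree with $\Phi_*(\partial/\partial\theta_i)$ on $K_V$.
They are complete because $M$ is compact, and \eqref{eq:triv} turns them into a diffeomorphism $\Phi_V$.
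It equals $\Phi$ on $(M\setminus V)\times B$, so $\Phi_V(V\times B)=U_V$.

If $V'\subset V$, convex combinations of the lifts chosen for $V$ and $V'$ give an isotopy from $\Phi_V$ to $\Phi_{V'}$.
Each map of the isotopy preserves phases and sends $V\times B$ onto $U_V$.
For $\theta\in B$, the diffeomorphisms $V\to(U_V)_\theta$ therefore commute with inclusions up to homotopy.
They form an isomorphism in the pro-homotopy category between neighbourhood systems of $A_\thz$ and $A_\theta$, that is, a shape equivalence \cite[Chapter~I]{MS}.
\end{proof}

The last result of this section concerns uniform boundedness.
Here $M$ is again arbitrary.

\begin{theorem}
\label{thm:bounded}
Let $I$ be the closure of an open invariant set $W$.
Suppose that $W$ is confining or that the flow is measure-preserving.
If one slice $A_\thz$ of $I$ is bounded, then $I$ is compact.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:homology} or Lemma~\ref{lem:vol}, $W$ is unbranched.
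Choose a compact $P\subset M$ with $A_\thz\subset\inte P$.
Since $I$ is closed, there is an open ball $B$ around $\thz$ such that $A_\theta\cap\partial P=\emptyset$ for $\theta\in B$.
The part over $B$ of any component of $\tilde W$ is connected, avoids $\partial P\times B$, and meets $\inte P\times\{\thz\}$.
Hence $W_\theta\subset P$ for all $\theta\in B$.
With $T$ as in Lemma~\ref{lem:min}(a), $W$ lies in the compact set $\bigcup_{0\leq t\leq T}S^{-t}(P\times\T^N)$.
\end{proof}

\section{Example Studies}
\label{sec:examples}

In the first two subsections, $N\geq2$ and $\Omega$ is any rationally independent vector.

\subsection{Linear Saddle and Pendulum}

Consider $\dot m_1=-m_1$, $\dot m_2=m_2$, and let $I$ be the closure of the trajectory through $((1,0),0)$.
Then
\[
I=\bigl(\{(0,0)\}\times\T^N\bigr)\cup\{((e^{-t},0),t\Omega):t\in\R\}.
\]
Every slice has one or two points, but $I$ is unbounded.
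This contradicts Theorem~11 and Corollary~12 of \cite{SM}.
The flow preserves area, so Theorem~\ref{thm:bounded} does not extend to all closed invariant sets.

For the pendulum $\dot\delta=\omega$, $\dot\omega=-\sin\delta$ on $\T\times\R$, let $I$ be the closure in $X$ of one homoclinic trajectory.
It is compact, and some slices have one point while others have two.
Thus stability cannot be dropped from Theorem~\ref{thm:closed}.
The open invariant set $(\{\omega^2/2-\cos\delta<2\}\times\T^N)\setminus I$ is bounded, and its slices are once-punctured and twice-punctured annuli.
Thus boundedness cannot replace confinement in Theorems~\ref{thm:homology} and \ref{thm:main}.

\subsection{Two Dissipative Systems in the Plane}

First, the bundles need not be products.
For $z\in\mathbb{C}$ let
\[
\dot z=\frac{i\Omega_1}{2}z+\frac{e^{i\theta_1}\bar z-|z|^2z}{1+|z|^2}.
\]
In the coordinates $u+iv=e^{-i\theta_1/2}z$ this reads $\dot u=u(1-|z|^2)/(1+|z|^2)$, $\dot v=-v$.
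The set $\{z^2=e^{i\theta_1}\}$ is an attractor with basin $\{u\neq0\}$.
The basin is connected, while each of its slices consists of two half-planes.

Second, ``shape'' cannot be replaced by ``homeomorphism type'' in Theorem~\ref{thm:closed}, even for attractors.
Choose a smooth $\sigma:\R\to[-1,1]$ equal to $-1$ for $x\leq1/4$ and to $1$ for $x\geq1/2$.
Choose a smooth nonzero $\beta:\R\to[0,1]$ supported in $(1/2,1/\sqrt2)$.
Put $\tau(x)=\log(x/\sqrt{1-x^2})$ for $0<x<1$, and $\kappa(\psi)=\frac1{2N}\sum_i(1-\cos\psi_i)$.
Consider
\[
\dot x=x(1-x^2),\qquad
\dot y=\sigma(x)y-y^3+\beta(x)\,\kappa(\theta-\tau(x)\Omega),
\]
cut off outside $[-3,3]^2$.
The field points strictly into $[-2,2]^2$, so the union $I$ of the full trajectories in this square is an attractor.

On such a trajectory $|x|\leq1$.
The part of $I$ with $x\leq0$ is given by $y=0$, and the part with $x=1$ by $|y|\leq1$.
For $0<x<1$ we have $\dot\tau=1$, so $\psi=\theta-\tau\Omega$ is constant along trajectories.
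Boundedness in the past forces $y=0$ until $x$ reaches the support of $\beta$.
Hence this part of $I$ is the graph of a continuous function $y(x,\theta)$.
By variation of constants, the value $\eta(\psi)$ of $y$ at $\tau=0$ lies between two positive multiples of $\kappa(\psi)$, and thus of $|\psi|^2$.
For $\tau\geq0$ we have $\dot y=y-y^3$, which gives
\begin{equation}
y(x,\theta)=\frac{\eta e^\tau}{\sqrt{1-\eta^2+\eta^2e^{2\tau}}},
\qquad \tau=\tau(x),\quad \eta=\eta(\theta-\tau\Omega).
\label{eq:graph}
\end{equation}

The phases within $e^{-n/4}$ of the segment $[n,n+1]\Omega$ have measure $O(e^{-n/4})$.
By the Borel--Cantelli lemma, for almost every $\theta$ we get $\eta e^\tau\to\infty$, and so $y(x,\theta)\to1$, as $x\to1$.
For these phases $A_\theta$ is an arc.

On the other hand, for a residual set of $\theta$ there are arbitrarily large $\tau$ with $|\theta-\tau\Omega|<e^{-\tau}$.
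Fix such a phase.
Along these values of $\tau$, \eqref{eq:graph} tends to $0$, and along values with $|\theta-\tau\Omega|\geq1$ it tends to $1$.
So the graph oscillates, it accumulates at $(1,1/2)$, and $A_\theta$ is not an arc.

Finally, $I$ is not locally connected at $(1,1/2,\theta)$.
At nearby points $(x,y,\theta')\in I$ with $x<1$, the quantity $\eta e^\tau$ is bounded by \eqref{eq:graph}.
Hence $\theta'-\tau\Omega$ is small, and $|\theta-\tau(x)\Omega|<1$.
This inequality fails for a sequence of values of $x$ tending to $1$, so no small connected subset of $I$ joins $(1,1/2,\theta)$ to the graph.
Thus $I$ is not homeomorphic to $A_\thz\times\T^N$ when $A_\thz$ is an arc.

\subsection{Swing Model of a Power Grid}

The model studied in \cite{SM,SMH} has the form
\begin{equation}
\dot\delta=\omega,\qquad\dot\omega=p_{\rm m}-F(\delta,\theta),\qquad\dot\theta=\Omega,
\label{eq:swing}
\end{equation}
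on $M=\T\times\R$, where $F$ is smooth and has mean zero in $\delta$ for each $\theta$.
The flow preserves $d\delta\,d\omega\,d\theta$, and instability means that $\omega$ is unbounded.
Let $R$ be the set of points of $X$ that have a neighbourhood with bounded forward orbit.
It is open and invariant, and may be empty.
We do not assume that it is confining.

\begin{theorem}
\label{thm:grid}
Consider \eqref{eq:swing} with $p_{\rm m}\neq0$ and rationally independent frequencies.
Then $R$ is fibred, and every component of every slice is an open disc.
If $R_\thz$ is nonempty and connected, then $R$ is diffeomorphic to $R_\thz\times\T^N$.
If one slice of $\cl(R)$ is bounded, then $R$ is bounded.
\end{theorem}
\begin{proof}
Let $R^n$ be the interior of the set of points whose full trajectory stays in the band $|\omega|\leq n$.
Suppose that the forward orbit $U^+$ of an open set $U$ lies in this band.
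For $t\geq0$, the set $S^t(U^+)\subset U^+$ has the same finite measure as $U^+$, and so is dense in it.
Thus $\cl(U^+)$ is invariant and $U\subset R^n$.
Hence $R$ is the increasing union of the $R^n$.
Each $R^n$ is unbranched by Lemma~\ref{lem:vol}.
So is $R$, since every path in $\tilde R$ lies in some $\tilde R^n$.

Let $\gamma$ be a smooth simple closed curve in $R_\theta$.
Then $\gamma\times B\subset R^n$ for some $n$ and some open ball $B$ around $\theta$.
If $\gamma$ went around the cylinder, its images $\gamma_t$ under the flow would satisfy
\[
\frac{d}{dt}\oint_{\gamma_t}\omega\,d\delta
=\oint_{\gamma_t}\bigl((p_{\rm m}-F)\,d\delta+\omega\,d\omega\bigr)=\pm2\pi p_{\rm m}.
\]
This is impossible, because Stokes' theorem bounds $|\oint_{\gamma_t}\omega\,d\delta|$ by $2\pi n$.
So $\gamma$ bounds a disc $\Delta$.
For $\theta'\in B$, each image of $\Delta\times\{\theta'\}$ is a disc whose boundary lies in the band.
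The whole disc lies in the band, since $\omega$ has no local extremum.
Therefore $\Delta\subset R_\theta$, and the components of $R_\theta$ are open discs.

By Theorem~\ref{thm:known}, each component of $\tilde R$ is a bundle over $\R^N$, hence trivial.
So $R$ is fibred.
The product assertion follows as in Step~4 of the proof of Theorem~\ref{thm:main}, and the last assertion is a case of Theorem~\ref{thm:bounded}.
\end{proof}

\section{Conclusions}
\label{sec:concl}

One slice does not determine a general closed invariant set of \eqref{eq:sys}, nor does it decide whether the set is bounded.
For a confining set, one slice determines the homology of all the others.
It is the fibre of a smooth bundle structure when it is tame, when $M$ is planar, or when the set is a basin of attraction.
For compact stable sets the corresponding invariants are \v{C}ech cohomology and shape, and the homeomorphism type of the slices can vary.
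We have not decided whether a confining set is fibred in the remaining case, where $M$ is not planar, the set is not a basin, and every slice has a component that is not tame.

\appendix

\section{Proof of Theorem~\ref{thm:homology}}
\label{app:homology}

A map that induces homology isomorphisms over every prime field does so over $\Z$ \cite[Corollary~3A.7]{Hatcher}.
We may therefore use coefficients in a field $\mathbb{F}$.

Fix a degree $k$ and a set $C\in\K$.
Call a pair of open sets $(V,V')$ in $M$ \emph{admissible at $\theta$} if $C_\theta\subset V\Subset V'\Subset W_\theta$, where $\Subset$ denotes relatively compact inclusion.
The map $H_k(V)\to H_k(V')$ has finite rank, because the inclusion factors through a compact manifold with boundary.
Let $r_C(\theta)$ be the least rank over all admissible pairs.

The images of the spaces $H_k(V)$ in $H_k(W_\theta)$, for $C_\theta\subset V\Subset W_\theta$, are finite-dimensional and directed downward.
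Let $E_C(\theta)$ be the smallest of them.
A class that vanishes in $W_\theta$ already vanishes in a relatively compact open subset, and so
\[
\dim E_C(\theta)=r_C(\theta).
\]
Admissibility is open in $\theta$, so $r_C$ is upper semicontinuous.
For $t\geq0$ the flow maps $W_\theta$ diffeomorphically onto $W_{\theta+t\Omega}$, and maps $C_\theta$ into $C_{\theta+t\Omega}$.
Admissible pairs at $\theta+t\Omega$ thus pull back to admissible pairs at $\theta$, and $r_C(\theta)\leq r_C(\theta+t\Omega)$.
By Lemma~\ref{lem:min}, $r_C$ is constant.

Let $(V,V')$ be a minimizing pair at $\theta$, and let $L$ be the image of $H_k(V)$ in $H_k(V')$.
For $\theta'$ near $\theta$, the image of $L$ in $H_k(W_{\theta'})$ contains $E_C(\theta')$.
Since $\dim L=\dim E_C(\theta')$, inclusion induces an isomorphism
\begin{equation}
L\longrightarrow E_C(\theta')\qquad\text{for all $\theta'$ near $\theta$}.
\label{eq:local}
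\end{equation}

Let $\mathcal H_k=R^{d-k}p_!\mathbb{F}$ be the Leray sheaf with compact supports of $p:\tilde W\to\R^N$.
Its stalk at $\theta$ is $H_c^{d-k}(W_\theta)$, which Poincar\'e duality identifies with $H_k(W_\theta)$.
If $V\times B\subset\tilde W$ is an open product, the images of a class of $H_k(V)$ in these stalks form a section over $B$.
By \eqref{eq:local}, $E_C$ is a locally constant subsheaf of $\mathcal H_k$, and it is constant because $\R^N$ is simply connected.
By confinement, every cycle in a slice lies in some $C\in\K$.
Hence $\mathcal H_k$ is the directed union of the constant sheaves $E_C$, and is itself constant.

This holds for all $k$.
The Leray spectral sequence with compact supports \cite[Chapter~IV]{Bredon} reads
\[
H_c^j(\R^N;\mathcal H_k)\ \Longrightarrow\ H_c^{j+d-k}(\tilde W)\cong H_{N-j+k}(\tilde W).
\]
Only $j=N$ contributes, and we obtain isomorphisms
\[
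H_k(W_\theta)\cong H_c^N(\R^N;\mathcal H_k)\cong H_k(\tilde W).
\]
They are natural for open inclusions $V\times B\subset\tilde W$, with $B$ a ball around $\theta$.
For the product $V\times B$ the corresponding isomorphism is induced, up to sign, by the inclusion of the slice.
Every class of $H_k(W_\theta)$ comes from such a $V$, so the same is true for $\tilde W$.
This proves the first assertion, whose case $k=0$ says that $W$ is unbranched.

For $k=0$, the space $E_C(\theta)$ is spanned by the finitely many components of $W_\theta$ that meet $C_\theta$.
By \eqref{eq:local}, its image in $H_0(\tilde W)$ does not depend on $\theta$.
So only finitely many components of $\tilde W$ meet $\tilde C$, and $2\pi\Z^N$ permutes them.
Every component meets some $\tilde C$.
Its stabilizer therefore has finite index and contains some $2\pi q\Z^N$.
\qed

\section{Proof of Theorem~\ref{thm:main} in the Planar Case}
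\label{app:planar}

By Step~1, the slices of $W$ may be taken nonempty and connected.
Regard $W$ as an open subset of $\Sph^2\times\T^N$, and let $Z$ be its compact complement.
If some slice is all of $\Sph^2$, case (i) applies.
So assume that every $Z_\theta$ is nonempty.
We verify the hypothesis of Lemma~\ref{lem:shell} with $\epsilon=1$.

First, every nonempty $C\in\K$ lies in a member of $\K$ with nonempty connected slices.
The slices of $C$ are nonempty, since forward orbits in $\T^N$ are dense.
Cover $\T^N$ by finitely many closed balls $B_i$ for which there are compact connected sets $P_i$ with $C_\theta\subset P_i\subset W_\theta$ for all $\theta\in B_i$.
Take $C'\in\K$ containing every $P_i\times B_i$, and let $C''_\theta$ be the component of $C'_\theta$ that contains $C_\theta$.
The resulting set $C''$ is positively invariant because $C$ and $C'$ are.
It is closed: if $\theta_n\to\theta$, any Hausdorff limit of the $C''_{\theta_n}$ is a connected subset of $C'_\theta$ that meets $C_\theta$.
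We may thus replace $C$ by $C''$.

Call a component of $\Sph^2\setminus C_\theta$ a \emph{hole} if it meets $Z_\theta$.
The number $n(\theta)$ of holes is finite and positive.
Each hole is diffeomorphic to $\R^2$, because $C_\theta$ is nonempty, compact and connected.
Choose a closed disc $\Delta_j$ in each hole so that the interiors of these discs cover $Z_\theta$.

For an open set $V\subsetneq\Sph^2$, Alexander duality identifies $H_1(V)$ with the locally constant functions on $\Sph^2\setminus V$ modulo constants.
Inclusions correspond to restrictions.
Let $V$ be a neighbourhood of $C_\theta$ disjoint from the $\Delta_j$.
The restrictions of these functions to $Z_\theta$ are then exactly the functions that are constant on each $Z_\theta\cap\Delta_j$.
In the notation of Appendix~\ref{app:homology} with $k=1$, this gives $r_C(\theta)=n(\theta)-1$.
Hence $n(\theta)$ is a constant $n$.

For $\theta'$ near $\theta$, the discs $\Delta_j$ avoid $C_{\theta'}$ and cover $Z_{\theta'}$.
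So every hole at $\theta'$ contains one of them, and by counting it contains exactly one.
The holes therefore form an $n$-sheeted covering $\hat T\to\T^N$.
Their union $O$ is an open neighbourhood of $Z$, disjoint from $C$, and $O\to\hat T$ is a surjective submersion with fibres $\R^2$.
By Theorem~\ref{thm:known} it is isomorphic to a vector bundle.
A linear connection gives a complete lift $Y$ of $e_i$ on $O$.

The $Y$-trajectories starting in $Z$, for $|s|\leq1$, fill a compact subset of $O$.
Let $Y'$ be a lift of $e_i$ on the compact manifold $\Sph^2\times\T^N$ that agrees with $Y$ on this subset.
A $Y'$-trajectory starting in $C$ cannot reach $Z$ within time $|s|\leq1$, since the reversed trajectory would stay in $O$.
The restriction of $Y'$ to $W$ is the lift required in Lemma~\ref{lem:shell}.
\qed

\end{document}
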